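# A SHORT PROOF OF THE CONTRACTION THEOREM FOR HE'S PROJECTION AND CONTRACTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1996, B.S. He proved a contraction inequality for his projection and contraction (PC) method for solvable linear complementarity problems with a positive semidefinite matrix. We give a self-contained proof in three displayed formulas. It expands the squared error and bounds the quadratic and the cross term separately, using only the formula $\max\{0,t\}$ for the projection. We then deduce linear convergence for these problems, with a factor that may depend on the generated sequence, without quoting an error bound. A companion argument gives the contraction inequality on an arbitrary closed convex set.

## 1. Introduction

Let $M$ be a real $l\times l$ matrix, possibly nonsymmetric, with $x^TMx\ge 0$ for all $x$. Given $q\in R^l$ and $J\subset\{1,\ldots,l\}$, the generalized linear complementarity problem asks for $u\in R^l$ such that

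$$
\text{(GLCP)}\qquad
\begin{cases}
u_i\ge 0,\quad (Mu+q)_i\ge 0,\quad u_i(Mu+q)_i=0, & i\in J,\\
(Mu+q)_i=0, & i\notin J.
\end{cases}
\tag{1}
$$

We assume throughout that a solution exists. He proposed a PC method for (1) in [5] and equipped it with a better step size in [7]. The main result of [7], its Theorem 3, says that each iteration reduces the squared distance to every solution by an explicit multiple of the squared residual. Related analyses were later developed in [2, 3, 4, 8, 9].

In this paper, we prove that theorem with the same constant and under the same hypotheses. The proofs known to us apply the variational inequality of the projection twice, and then complete a square to eliminate the new iterate. Ours needs none of these steps, and it quotes no lemma. We also prove two statements that accompany the theorem in [7]: linear convergence for (1), and the extension of the inequality to closed convex sets.

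Section 2 fixes the basic definitions. Section 3 recalls the algorithm and compares our approach with the earlier ones. The main theorem and linear convergence are proved in Section 4, and general convex sets are treated in Section 5. Section 6 contains some closing remarks.

As for notation, subscripts indicate components and superscripts indicate iterations. We write $I$ for the identity matrix, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $P_\Omega$ for the nearest point map onto a closed convex set $\Omega$.

## 2. Theoretical Background

Let $\Omega=\{u\mid u_i\ge0 \text{ for } i\in J\}$, and let $\Omega^*$ be the solution set of (1). The map $P_\Omega$ replaces $u_i$ by $\max\{0,u_i\}$ for $i\in J$ and keeps the other components. For $u\in R^l$ put

$$
w=Mu+q,\qquad e=e(u)=u-P_\Omega[u-w]. \tag{2}
$$

In components,

$$
e_i=\min\{u_i,w_i\}\quad (i\in J),\qquad e_i=w_i\quad (i\notin J). \tag{3}
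$$

Thus $e$ is continuous and vanishes exactly on $\Omega^*$. Since each $e_i$ is one of the numbers $u_i$ and $w_i$,

$$
e^T(u+w-e)=u^Tw. \tag{4}
$$

For $u^*\in\Omega^*$ and $w^*=Mu^*+q$, we read from (1) that

$$
(u^*)^Tw^*=0,\qquad v^Tw^*\ge0\quad\text{for all } v\in\Omega. \tag{5}
$$

## 3. The Algorithm and its Earlier Analyses

The method involves the two vectors

$$
g(u)=M^Te+w,\qquad d(u)=M^Te+e. \tag{6}
$$

**PC Algorithm** (He [7]). Fix $0<\Delta_1\le\Delta_2<2$ and $u^0\in\Omega$. For $k=0,1,\ldots$, stop if $e(u^k)=0$. Otherwise pick $\gamma_k\in[\Delta_1,\Delta_2]$ and compute

$$
\rho_k=\frac{\|e(u^k)\|^2}{\|d(u^k)\|^2},\qquad
u^{k+1}=P_\Omega[u^k-\gamma_k\rho_k\,g(u^k)]. \tag{7}
$$

The denominator is nonzero because $e^Td\ge\|e\|^2$. The stopping tolerance used in [7] only truncates the sequence, so we omit it.

The step in (7) is taken along $g$, but its length is computed from $d$, the direction used in [6, 12]. Any proof has to connect the two. In [7] this is done in four stages:

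* (a) A lower bound for $(u^k-u^*)^Tg(u^k)$ is quoted from [5].
* (b) The projection inequality at $u^{k+1}$ gives a three-point estimate, which is expanded around $u^k$.
* (c) The projection inequality at $u^k-e(u^k)$ is used to exchange $g$ for $d$.
* (d) The remaining terms in $u^{k+1}-u^k$ are removed by completing a square.

Such pairs of directions became the subject of general frameworks in [2, 8, 9], and [3] studies the complexity of projection methods in the linear case. A compact version of the argument, for a nonlinear relative of (7), is [4, Lemma 3.3]. It also passes through (b), (c) and (d).

Our starting point is that the two directions can be used in different terms of

$$
\|u^{k+1}-u^*\|^2=\|u^{k+1}\|^2-2(u^{k+1})^Tu^*+\|u^*\|^2 .
$$

We bound the first term with $d$ and the second with $g$. Both bounds are evident componentwise, and their right-hand sides no longer contain $u^{k+1}$. This removes (b), (c) and (d). What remains is one identity, a variant of He's computation behind (a), which we verify in place.

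## 4. Convergence Results

The main result comes first.

**Theorem 1** ([7, Theorem 3]). *Let $M$ be positive semidefinite and let $u^*$ solve* (1). *Then each step of the PC Algorithm satisfies*

$$
\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma_k(2-\gamma_k)\rho_k\|e(u^k)\|^2. \tag{8}
$$

*Proof.* Drop the index $k$, and write $p=u^{k+1}$ and $\alpha=\gamma\rho>0$. For $i\in J$ we have $p_i=\max\{0,u_i-\alpha g_i\}$ and $u_i^*\ge0$, and also $g_i\ge d_i$ by (3). For $i\notin J$ we have $p_i=u_i-\alpha g_i=u_i-\alpha d_i$. Hence, for every $i$,

$$
p_i^2\le(u_i-\alpha d_i)^2,\qquad p_iu_i^*\ge(u_i-\alpha g_i)u_i^*. \tag{9}
$$

Summing over $i$ gives

$$
\begin{aligned}
\|p-u^*\|^2&\le\|u-\alpha d\|^2-2(u-\alpha g)^Tu^*+\|u^*\|^2\\
&=\|u-u^*\|^2-2\alpha\,(d^Tu-g^Tu^*)+\alpha^2\|d\|^2 .
\end{aligned}
\tag{10}
$$

By (6) and $M(u-u^*)=w-w^*$,

$$
\begin{aligned}
d^Tu-g^Tu^*-\|e\|^2&=e^T(u+w-e)-e^Tw^*-w^Tu^*\\
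&=(u-u^*)^T(w-w^*)+(u-e)^Tw^*. \qquad\text{(use (4), (5))}
\end{aligned}
\tag{11}
$$

The last two terms are nonnegative, since $M$ is positive semidefinite and $u-e\in\Omega$. So the decrease in (10) is at least $2\alpha\|e\|^2-\alpha^2\|d\|^2=\gamma(2-\gamma)\rho\|e\|^2$. $\square$

We have $\rho_k\ge\|I+M^T\|^{-2}$. With $c=\Delta_1(2-\Delta_2)/\|I+M^T\|^2$, Theorem 1 therefore gives

$$
\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-c\,\|e(u^k)\|^2\qquad\text{for all }u^*\in\Omega^*. \tag{12}
$$

For the passage from here to linear convergence, [7] refers to [6]; see also [12, 13]. We give a direct argument built on two known ideas. A piecewise affine map is locally homogeneous, as used by Lins [10, Theorem 4.2]. A sequence that never moves away from any point of a set approaches its limit along directions normal to that set; see [1, Theorem 3.1], which extends a result of Rockafellar. We prove what we need of both.

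**Theorem 2.** *Let $M$ be positive semidefinite, let* (1) *be solvable, and suppose that the PC Algorithm does not stop. Then $u^k$ converges to some $u^\infty\in\Omega^*$. Moreover, there is $\theta\in(0,1)$, which may depend on the sequence, such that for all $k\ge0$*

$$
\|u^{k+1}-u^\infty\|\le\theta\,\|u^k-u^\infty\|,\qquad
\operatorname{dist}(u^{k+1},\Omega^*)\le\theta\,\operatorname{dist}(u^k,\Omega^*). \tag{13}
$$

*Proof.* By (12), the sequence is bounded and $e(u^k)\to0$, so it has a cluster point $u^\infty\in\Omega^*$. The numbers $r_k=\|u^k-u^\infty\|>0$ decrease by (12), and hence tend to $0$. We claim that

$$
\mu:=\inf_k \frac{\|e(u^k)\|}{r_k}>0. \tag{14}
$$

By (3), near $x=0$ each function $e_i(u^\infty+x)$ coincides with one of $x_i$, $(Mx)_i$ and $\min\{x_i,(Mx)_i\}$. So there is $t>0$ with

$$
e(u^\infty+\lambda x)=\lambda\, e(u^\infty+x)\qquad\text{for } \|x\|\le t,\ 0\le\lambda\le1 .
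$$

Suppose that $\mu=0$. Along a subsequence, $e(u^k)/r_k\to0$ and the unit vectors $h^k=(u^k-u^\infty)/r_k$ converge to some $h$. Along this subsequence,

$$
e(u^\infty+th)=\lim e(u^\infty+th^k)=\lim\, (t/r_k)\,e(u^k)=0 .
$$

Thus $v=u^\infty+th$ is a solution. By (12), $\|u^k-v\|$ decreases to its limit $t$, and therefore

$$
t^2\le\|u^k-v\|^2=t^2-2t\,r_k\,h^Th^k+r_k^2 .
$$

This says $2t\,h^Th^k\le r_k$, which in the limit gives $2t\le0$. The contradiction proves (14).

Now $\|e(u^k)\|\ge\mu r_k\ge\mu\operatorname{dist}(u^k,\Omega^*)$. Use (12) first with $u^*=u^\infty$, and then with a solution nearest to $u^k$. This gives (13) with $\theta^2=1-c\mu^2$. $\square$

**Remark.** The factor in the second inequality of (13) can be made to depend only on the problem, $u^0$, $\Delta_1$ and $\Delta_2$, at the price of one citation. Robinson's theorem on polyhedral multifunctions [11], applied to $e^{-1}$, gives $\varepsilon,\tau>0$ such that $\operatorname{dist}(u,\Omega^*)\le\tau\|e(u)\|$ whenever $\|e(u)\|\le\varepsilon$. By (12), $\operatorname{dist}(u^k,\Omega^*)\le D:=\operatorname{dist}(u^0,\Omega^*)$. Hence $\operatorname{dist}(u^k,\Omega^*)\le\max\{\tau,D/\varepsilon\}\|e(u^k)\|$ for all $k$, and (12) applies as before.

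## 5. Linear Variational Inequalities

It is observed in [7] that (8) persists when $\Omega$ is any nonempty closed convex set and (1) is replaced by

$$
\text{(LVI)}\qquad u^*\in\Omega,\qquad (v-u^*)^T(Mu^*+q)\ge0\quad\text{for all }v\in\Omega. \tag{15}
$$

Formulas (2), (6) and (7) still define the algorithm. There is no longer a componentwise formula for $P_\Omega$, so we use its standard characterization

$$
(y-P_\Omega[y])^T(v-P_\Omega[y])\le0\qquad(y\in R^l,\ v\in\Omega). \tag{16}
$$

**Theorem 3.** *Let $\Omega$ be closed and convex, let $M$ be positive semidefinite, and let $u^*$ solve* (15). *Then each step of the PC Algorithm satisfies* (8).

*Proof.* Replacing $u$, $\Omega$, $q$ by $u-u^*$, $\Omega-u^*$, $Mu^*+q$ changes none of $w,e,d,g,\rho$. So we may take $u^*=0$, and then $0\in\Omega$ and $q^Tv\ge0$ for $v\in\Omega$. Keep $p$ and $\alpha$ as before, and put

$$
\tilde u=u-e=P_\Omega[u-w],\qquad b=w-e=g-d,\qquad z=u-\alpha d .
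$$

Apply (16) with $(y,v)=(z-\alpha b,\,0)$ and with $(y,v)=(u-w,\,p)$. We get $\|p\|^2\le p^T(z-\alpha b)$ and $b^Tp\ge b^T\tilde u$. Since $2p^Tz\le\|p\|^2+\|z\|^2$, it follows that

$$
\|p\|^2\le\|z\|^2-2\alpha\, b^T\tilde u=\|u\|^2-2\alpha\,(d^Tu+b^T\tilde u)+\alpha^2\|d\|^2 .
$$

Here

$$
d^Tu+b^T\tilde u=e^T(u+Mu)+(Mu+q-e)^T(u-e)=\|e\|^2+u^TMu+q^T\tilde u\ge\|e\|^2 ,
$$

and (8) follows as in Theorem 1. $\square$

Unlike the proof of Theorem 1, this argument uses the same underlying inequalities as [7]. It is shorter because the origin is placed at $u^*$ and the estimate is centered at $z$, so that no expansion in $u^{k+1}-u^k$ is needed.

## 6. Conclusion

For solvable positive semidefinite problems (1), He's contraction theorem follows from the two scalar bounds (9) and the identity (11). The proof does not even require $u^k\in\Omega$. Analyses that complete a square, such as [4], can retain an additional term of the form $-\|u^k-u^{k+1}-\gamma_k\rho_kd(u^k)\|^2$. That term is not part of He's theorem, and we make no attempt to keep it. The contraction inequality holds on every closed convex set, whereas our proof of linear convergence uses the piecewise affine formula (3) and is claimed only for (1).
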